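\documentclass{article}
\title{Unequal Division to Within an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\den}{\operatorname{den}}
\begin{document}
\maketitle

\section{Introduction}
Alice and Bob are entitled to shares of a cake in the ratio $(a:b)$, where $a\le b$ are coprime positive integers. Write $N=a+b$, and let $f(a,b)$ be the worst-case number of cuts made by the best deterministic protocol that gives both of them their due. We show that
\begin{enumerate}
\item[(1)] there is an absolute constant $C$ such that, for every such ratio,
\[
f(a,b)\le \left\lceil \lg\left(\frac Na+C\lg a\right)\right\rceil;
\]
\item[(2)] consequently, for every such ratio and with an absolute implied constant,
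\[
f(a,b)=\max\left\{\lg\frac Na,\ \lg\lg N\right\}+O(1).
\]
\end{enumerate}

The cut-near-halves protocol of Robertson and Webb \cite{RW} gives $f(a,b)\le\lceil\lg N\rceil$; see Carney \cite{Carney} for another protocol. The closest earlier work is that of Lohr \cite{Lohr}, who showed that $f(a,b)\ge\lg(1+\lg N)$ and constructed one sparse infinite sequence of ratios with $f(a,b)\le1+\lg\lg N$. For a general ratio this leaves an exponential gap, which (2) closes. In particular, Lohr's lower bound is attained up to an additive constant by \emph{every} ratio with $a\ge N/\lg N$. To our knowledge, not even a bound $o(\lg N)$ was known to hold for all ratios with $a\le b\le2a$.

Later work has counted queries rather than cuts. Cseh and Fleiner \cite{CF} proved that $n$ players with integer demands of sum $N$ need $\Theta(n\log N)$ queries, in the worst case over the demands. Brandl and Mackenzie \cite{BM} proved a doubly logarithmic lower bound for general query protocols, and showed that irrational entitlements admit no bounded protocol. Shah \cite[Proposition 8]{Shah} gave a randomized two-person protocol with $O(\lg(N/a))$ expected queries. Our protocols are deterministic and use a bounded number of queries per cut, so they make $O(\lg(N/a)+\lg\lg N)$ queries in the worst case.

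The new result is the upper bound (1), and it uses only the two moves considered by Lohr. The lower bounds needed for (2) are essentially known \cite{Lohr,CF,BM}; we include short proofs for the model used here. The constant $C$ that our proof gives is very large, and we make no claim about the time needed to compute the protocols.

\section{Definitions}
Throughout, $\lg=\log_2$. The cake is $[0,1]$, and Alice and Bob value it by nonatomic probability measures $\alpha$ and $\beta$. The intervals formed by the cuts made so far are called \emph{pieces}.

\begin{definition}
A protocol is a deterministic procedure that repeatedly selects a piece and has it cut in two. The cut is made either at a named point, or by a player who must give the left part a prescribed value. The protocol learns both players' values of all pieces free of charge, and ends by assigning each piece to a player. It achieves $x\in[0,1]$ if, for all $\alpha$ and $\beta$, the set $S$ assigned to Alice satisfies
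\[
\alpha(S)\ge x\ge\beta(S).
\]
An $(a,b)$-division is a protocol achieving $a/(a+b)$, and $f(a,b)$ is the least worst-case number of cuts of such a protocol.
\end{definition}

\begin{definition}
A simple protocol either gives the whole cake to one player, or proceeds as follows. One player cuts the cake in a prescribed proportion and the other evaluates the two pieces. Depending on the answer, one piece is given to one of the players, and a simple protocol is run on the other piece with both measures renormalized. Let $g(x)$ be the least worst-case number of cuts of a simple protocol achieving $x$.
\end{definition}

If the remaining piece is worthless to one player, it goes to the other, which meets any entitlements on that piece. Clearly $f(a,b)\le g(a/(a+b))$ and $g(0)=g(1)=0$. Exchanging the players gives $g(x)=g(1-x)$.

A \emph{residue} is an element of $\mathbb Q/\mathbb Z$, and $\equiv$ denotes congruence modulo $1$. We write $\den(\theta)$ for the denominator in lowest terms of a rational number or a residue.

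\begin{definition}
The weight of a rational $t\ge1$ is $w(t)=2^{g(1/t)}$. The cost $c(\theta)$ of a rational or residue $\theta$ is the least total weight $\sum_i w(t_i)$ of a finite, possibly empty, list of rationals $t_i\ge1$ with $\sum_i t_i\equiv\theta$. We also put
\[
\|\theta\|=\max\{c(\theta),c(-\theta)\},\qquad
\kappa(Q)=\max\{c(\theta):\den(\theta)\le Q\}.
\]
\end{definition}

By Lemma~\ref{rules}(iv) below these quantities are finite, so they are nonnegative integers. Both $c$ and $\|\cdot\|$ are subadditive and vanish on the integers. The function $\kappa$ is nondecreasing, and $\|\theta\|\le\kappa(\den(\theta))$.

\begin{definition}
An $(L,\eta)$-set is a set of at least $2^{(2-\eta)L}$ residues, each with denominator at most $2^L$.
\end{definition}

\section{Construction of $(a,b)$-Divisions}
\subsection{A Motivating Example}
Consider the ratio $(210,919)$, for which the cut-near-halves bound is eleven cuts. The reciprocal of Alice's share has the partial fraction expansion
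\[
\frac{1129}{210}=\left(\frac32+\frac43\right)+\left(\frac75+\frac87\right).
\]
As we check below, one cut reduces the share $1/(s+t)$ to either $1/s$ or $1/t$. After two cuts, then, Alice is owed $2/3$, $3/4$, $5/7$ or $7/8$ of what remains. Each of these takes at most three more cuts, so five suffice. Partial fractions are used in a similar way by Kung \cite{Kung} to evaluate rational functions in parallel.

Our main task is to prove that $\kappa(Q)=O(\lg Q)$. Partial fractions, together with a way of passing from one denominator to all smaller ones, first give $O(\lg^2Q)$. Next, by alternately adding and taking reciprocals, we construct large sets of residues whose cost is only logarithmic. A pigeonhole argument then passes from these sets to all residues.

\subsection{Foundation}
In the two lower bound arguments of this paper we answer the protocol's requests ourselves. Call an answer to a cut \emph{admissible} if it obeys the instruction and splits each player's value of the piece into two positive parts. Any finite sequence of admissible answers is realized by measures with positive density, constant on each of the resulting pieces. For such measures a request to cut off value zero, or the full value of a piece, yields a cut at an endpoint. Cuts at endpoints change nothing, and we ignore them.

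\begin{lemma}\label{halving}
A protocol achieving $x>0$ makes at least $\lg(1/x)$ cuts in the worst case. In particular, $w(t)\ge t$ for all rational $t\ge1$.
\end{lemma}
\begin{proof}
After $i$ cuts, call a piece \emph{light} if Bob values it below $2^{-i}$. We keep Alice's total value of the light pieces below $x$. Initially there are none, and an uncut piece cannot become light. If a light piece is cut, any admissible answer will do. Suppose another piece is cut. If Bob is not the cutter, let him value the two parts equally, so that neither is light. If he is the cutter, at most one part is light, and we let Alice's value of it be sufficiently small.

When the protocol stops after $n$ cuts, Alice must hold a piece that is not light. Hence $x\ge\beta(S)\ge2^{-n}$.
\end{proof}

Parts (i) and (ii) of the next lemma are Lohr's moves $ProcB$ and $ProcA$ \cite{Lohr}, written in terms of reciprocals of shares. Part (iv) is cut-near-halves \cite{RW}.

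\begin{lemma}\label{rules}
For rationals $s,t\ge1$ and integers $p\ge q\ge1$,
\begin{enumerate}
\item[(i)] $w(s+t)\le2\max\{w(s),w(t)\}$;
\item[(ii)] $w(1+s-s/t)\le2\max\{w(s),w(t)\}$, provided $s\le t$;
\item[(iii)] $w(1+1/t)=w(1+t)$;
\item[(iv)] $w(p/q)\le2^{\lceil\lg p\rceil}<2p$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Alice cuts the cake in proportion $s:t$. One of the pieces, $P$, has $\beta(P)\le\alpha(P)$; say $\alpha(P)=s/(s+t)$. Bob takes the other piece, and we achieve $1/s$ on $P$. Then $\alpha(S)\ge\alpha(P)/s=1/(s+t)$ and $\beta(S)\le\beta(P)/s\le1/(s+t)$.

(ii) The case $s=t$ is trivial. Otherwise put $u=1/s$, $v=1/t$ and $\gamma=(u-v)/(1+u-v)$. The share $x=1/(1+s-s/t)$ satisfies
\[
x=\frac{u}{1+u-v}=(1-\gamma)u=\gamma+(1-\gamma)v.
\]
Alice cuts off a piece $P$ with $\alpha(P)=\gamma$. If $\beta(P)\ge\gamma$, Bob takes $P$ and we achieve $u$ on the rest. Then $\alpha(S)\ge x$ and $\beta(S)\le(1-\beta(P))u\le x$. If $\beta(P)<\gamma$, Alice takes $P$ and we achieve $v$ on the rest. Then $\alpha(S)\ge x$ and $\beta(S)\le\beta(P)+(1-\beta(P))v\le x$.

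(iii) The shares $1/(1+1/t)$ and $1/(1+t)$ add up to $1$.

(iv) Use induction on $p$, the case $p=q$ being trivial. For $p>q$ we have $w(p/q)=w(p/(p-q))$, so we may assume $q\le p/2$. Now apply (i) to $\lfloor p/2\rfloor/q$ and $\lceil p/2\rceil/q$.
\end{proof}

Long sums are handled by the usual merging argument behind Kraft's inequality.

\begin{lemma}\label{kraft}
\begin{enumerate}
\item[(i)] If a nonempty list of rationals $t_i\ge1$ has total weight at most $2^n$, where $n$ is an integer, then $w(\sum_i t_i)\le2^n$.
\item[(ii)] If $t\ge1$ and $t\ge c(t)$, then $g(1/t)\le\lceil\lg(t+c(t))\rceil$, and hence $w(t)\le4t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) While two entries have equal weight, replace them by their sum. By Lemma~\ref{rules}(i) the total weight does not increase. If one entry remains, we are done. Otherwise the weights are distinct powers of two, each at most $2^{n-1}$. Add the entries in increasing order of weight. By induction, each partial sum has at most twice the weight of its last term.

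(ii) Take a list attaining $c(t)$, with sum $y$. Lemma~\ref{halving} gives $y\le c(t)\le t$, so $t-y$ is a nonnegative integer. Append $t-y$ ones, each of weight $1$, and apply (i).
\end{proof}

\begin{lemma}\label{quotient}
If $1\le s\le t$, $\|s\|\le s$ and $\|t\|\le t$, then $c(-s/t)\le9t$.
\end{lemma}
\begin{proof}
Lemmas~\ref{rules}(ii) and~\ref{kraft}(ii) give $w(1+s-s/t)\le8t$. Since $-s/t\equiv(1+s-s/t)-s$, we get $c(-s/t)\le8t+c(-s)\le9t$.
\end{proof}

This lets a single denominator control all smaller ones.

\begin{lemma}\label{transfer}
Let $M$ be a positive integer and $B\ge1$. If $c(j/M)\le B$ for every integer $j$, then $\kappa(M)\le72B$.
\end{lemma}
\begin{proof}
Let $\den(\theta)=q\le M$, and write $-\theta\equiv p/q$ with $q\le p<2q$. Put $\lambda=\lceil BM/q\rceil/M$, so that $B\le q\lambda\le B+1\le2B$. The numbers $s=p\lambda$ and $t=2q\lambda$ are multiples of $1/M$, so
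\[
\max\{\|s\|,\|t\|\}\le B\le s\le t\le4B.
\]
Lemma~\ref{quotient} gives $c(-p/(2q))\le36B$, and subadditivity gives $c(\theta)\le72B$.
\end{proof}

\begin{corollary}\label{square}
For every integer $h\ge7$ we have $\kappa(2^h)\le144h^2$.
\end{corollary}
\begin{proof}
Let $M=\operatorname{lcm}(1,\dots,h)$. For $h\ge7$ we have $M\ge2^h$ \cite{Nair}. The integers $M/1,\dots,M/h$ have no common factor, so every $j/M$ is congruent to a sum $\sum_{d=1}^h p_d/d$ with integers $d\le p_d\le2d-1$. By Lemma~\ref{rules}(iv), $c(j/M)\le\sum_{d=1}^h2(2d-1)=2h^2$. Apply Lemma~\ref{transfer}.
\end{proof}

We next strengthen Lemma~\ref{transfer} so that it needs only a small fraction of the multiples of $1/M$.

\begin{lemma}\label{saturate}
Let $M,R,B$ be positive integers with $\kappa(4BR)\le B$. Let $A$ be a set of at least $M/R$ residues, all multiples of $1/M$, such that $\|\xi\|\le B/2$ for all $\xi\in A$. Then $\kappa(M)\le6000B$.
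\end{lemma}
\begin{proof}
Let $\theta=j/M$ for an integer $j$. The $R+1$ translates $A+4Bk\theta$, for $0\le k\le R$, lie in a group of order $M$, so two of them meet. Hence for some integer $1\le r\le R$, the number $4Br\theta$ is congruent to a difference of two elements of $A$. With $\ell=4Br$ this gives $\|\ell\theta\|\le B$.

It remains to divide by $\ell$. Choose integers $i,i'$ such that $s=i+\ell\theta$ and $s'=i'-\ell\theta$ lie in $[B,B+1)$. Then $\|s\|,\|s'\|\le B$. Put $t=\ell/r$ and $t'=\ell/(r+1)$. These lie in $[2B,4B]$ and have denominators at most $r+1\le4BR$, so $\|t\|,\|t'\|\le B$. By Lemma~\ref{quotient}, both $-s/t$ and $-s'/t'$ have cost at most $36B$. Now
\[
\theta=-\frac st-\frac{s'}{t'}+\frac{ri+(r+1)i'}{\ell},
\]
and the last term has cost at most $\kappa(\ell)\le B$. Thus $c(\theta)\le73B$. By Lemma~\ref{transfer}, $\kappa(M)\le72\cdot73B\le6000B$.
\end{proof}

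\subsection{Large Sets of Small Cost}
We now construct the set $A$ for Lemma~\ref{saturate}. We use Iwaniec's bound for Jacobsthal's function \cite{Iwaniec}: there is an absolute constant $J$ such that, if a positive integer $P$ has at most $r$ distinct prime factors, where $r\ge2$, then any run of at least $J(r\log r)^2$ consecutive integers contains one coprime to $P$.

\begin{lemma}\label{sieve}
For all sufficiently large real $r$ the following holds. Given coprime integers $u,v$ and a set of at most $r$ primes, there is an integer $j$ with $0\le j<r^3$ such that none of these primes divides $u+jv$.
\end{lemma}
\begin{proof}
A prime dividing $v$ never divides $u+jv$. Let $P$ be the product of the other given primes, and choose $j_0$ with $P\mid vj_0-u$. Then $u+jv$ is coprime to $P$ exactly when $j_0+j$ is. Apply Iwaniec's bound.
\end{proof}

The next lemma will be iterated an unbounded number of times, so we cannot afford to lose a constant factor in its bound on $c$.

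\begin{lemma}\label{grow}
Let $h$ be a power of two exceeding a suitable absolute constant, and let $W=h^4$. Suppose that $h^{3/2}\le L\le W$ and $0\le\eta\le1$, and that there is an $(L,\eta)$-set $\Theta$ on which $c\le W-600h^2$. Then for every integer $1\le k\le W$ there is a
\[
\bigl(k(L+2h),\ \eta+6h^{-1/2}\bigr)\text{-set}
\]
on which $c\le kW$ and $\|\cdot\|\le2kW$.
\end{lemma}
\begin{proof}
Put $L'=L+2h$, so that $L'\le2W$.

\medskip\noindent{\bf Step 1: Shifting and inverting.}
For each $\theta\in\Theta$ fix a list attaining $c(\theta)$, with sum $y_\theta$. For integers $0\le j<2^h$ put
\[
z_j=144h^2+j/2^h,\qquad t(\theta,j)=y_\theta+z_j.
\]
Corollary~\ref{square} gives $c(z_j)\le z_j$, so $w(z_j)\le576h^2+4$ by Lemma~\ref{kraft}(ii). The list for $\theta$, with $z_j$ and $1$ appended, therefore has total weight at most $W$. As $W$ is a power of two, Lemma~\ref{kraft}(i) shows that $t=t(\theta,j)$ satisfies $w(t)\le W$ and $w(1+t)\le W$. In particular $1<t\le W$, by Lemma~\ref{halving}.

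Let $x=1/t$. By Lemma~\ref{rules}(iii) and (i), and because $g(1-x)=g(x)$,
\begin{equation}\label{atoms}
\begin{aligned}
c(x)&\le w(1+x)=w(1+t)\le W,\\
c(-x)&\le w\bigl(1+(1-x)\bigr)=w\Bigl(1+\frac1{1-x}\Bigr)\le2w\Bigl(\frac1{1-x}\Bigr)=2w(t)\le2W.
\end{aligned}
\end{equation}

\medskip\noindent{\bf Step 2: Choosing the shifts.}
Write $y_\theta+144h^2=u/v$ in lowest terms, so that $v\le2^L$, and let $d=\gcd(v,2^h)$. Then
\[
t(\theta,j)=\frac{D(\theta,j)}{2^hv/d},\qquad\text{where}\quad D(\theta,j)=\frac{2^hu}{d}+j\,\frac vd .
\]
The integers $2^hu/d$ and $v/d$ are coprime. The denominator of $1/t(\theta,j)$ divides $D(\theta,j)$, and $D(\theta,j)\le W2^{h+L}\le2^{L'}$.

For each tuple $(\theta_1,\dots,\theta_k)\in\Theta^k$, choose $j_1,\dots,j_k\in[0,2^h)$ in turn so that $D(\theta_i,j_i)$ has no prime factor up to $2^{h/4}$ and is coprime to all earlier $D(\theta_{i'},j_{i'})$. At each turn the number of primes to be avoided is at most
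\[
2^{h/4}+kL'\le2^{h/4}+2h^8\le2^{h/3},
\]
so Lemma~\ref{sieve} provides such a choice. Put $x_i=1/t(\theta_i,j_i)$ and map the tuple to the residue of $x_1+\dots+x_k$. Let $\Theta'$ be the image of this map.

By \eqref{atoms} we have $c\le kW$ and $\|\cdot\|\le2kW$ on $\Theta'$. The denominators $q_i=\den(x_i)$ are pairwise coprime, so the sum has denominator exactly $q_1\cdots q_k$, which is at most $2^{kL'}$.

\medskip\noindent{\bf Step 3: Counting.}
We bound the number of tuples mapped to a given $\theta'\in\Theta'$. All prime factors of $\den(\theta')$ exceed $2^{h/4}$, so there are at most $4kL'/h$ of them. Each divides exactly one $q_i$. The number of possibilities for $(q_1,\dots,q_k)$ is therefore at most
\[
k^{4kL'/h}\le2^{16kL'(\lg h)/h}\le2^{kL'/\sqrt h}.
\]
Given the $q_i$, the Chinese remainder theorem shows that $\theta'$ determines each $x_i$ modulo $1$. Since $0<x_i<1$, it determines $x_i$ itself. Finally, $\theta_i\equiv1/x_i-j_i/2^h$ leaves at most $2^h$ possibilities for each $\theta_i$. Hence
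\begin{align*}
\frac1k\lg|\Theta'|&\ge(2-\eta)L-h-L'/\sqrt h\\
&\ge(2-\eta)L'-5h-L'/\sqrt h\ \ge\ (2-\eta-6h^{-1/2})L',
\end{align*}
where the last step uses $L'\ge h^{3/2}$.
\end{proof}

\begin{lemma}\label{dense}
For every $0<\varepsilon\le1/2$ there is a positive integer $K$ with the following property. For every sufficiently large integer $n$ there are an integer $M\ge2^n$ and a set $A$ of at least $2^{-6\varepsilon n}M$ residues, all multiples of $1/M$, on which $\|\cdot\|\le Kn$.
\end{lemma}
\begin{proof}
Let $h_0$ be a power of two, sufficiently large in terms of $\varepsilon$, and define
\begin{gather*}
h_{i+1}=h_i^2,\qquad W_i=h_i^4,\qquad k_i=W_i-600,\\
L_0=h_0^2/16,\qquad L_{i+1}=k_i(L_i+2h_i),\\
\eta_0=\varepsilon/2,\qquad \eta_{i+1}=\eta_i+6h_i^{-1/2}.
\end{gather*}
Since $W_{i+1}=W_i^2$, we have
\[
\frac{L_0}{W_0}=\frac1{16h_0^2},\qquad
\frac{L_{i+1}}{W_{i+1}}=\Bigl(1-\frac{600}{W_i}\Bigr)\Bigl(\frac{L_i}{W_i}+\frac2{h_i^3}\Bigr).
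\]
For large $h_0$ we have $\prod_i(1-600/W_i)\ge1/2$, $\sum_i2h_i^{-3}\le1/2$ and $\sum_i6h_i^{-1/2}\le\varepsilon/2$. Thus for all $i$,
\begin{equation}\label{params}
h_i^{3/2}\le\frac{W_i}{32h_0^2}\le L_i\le W_i,\qquad \eta_i\le\varepsilon.
\end{equation}
We claim that for each $i$ there is an $(L_i,\eta_i)$-set on which $c\le W_i-600h_i^2$.

\medskip\noindent{\bf Base case}: Take all residues of denominator at most $Q=2^{L_0}$. Their number is $\sum_{q\le Q}\varphi(q)\sim3Q^2/\pi^2$, which exceeds $Q^{2-\eta_0}$ for large $h_0$. By Corollary~\ref{square}, their costs are at most $144L_0^2=\frac9{16}W_0\le W_0-600h_0^2$.

\medskip\noindent{\bf Inductive step}: By \eqref{params} we may apply Lemma~\ref{grow} with $h=h_i$ and $k=k_i$. The resulting bound on $c$ is $k_iW_i=W_{i+1}-600h_{i+1}^2$. This proves the claim.

\medskip
Now suppose $2n\ge L_0$, and choose $i$ with $L_i\le2n<L_{i+1}$. Put $k=\lceil2n/(L_i+2h_i)\rceil$ and $L=k(L_i+2h_i)$. Then $1\le k\le k_i$. Also $2n\le L\le6n$, because $2h_i\le L_i\le2n$. One more application of Lemma~\ref{grow}, to the $i$th set and with this $k$, gives an $(L,\varepsilon)$-set on which
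\[
\|\cdot\|\le2kW_i\le64h_0^2\,kL_i\le384h_0^2\,n.
\]
At least $2^{(1-\varepsilon)L}$ of its elements share one denominator $M\le2^L$. Let $A$ consist of these elements. Then $M\ge|A|\ge2^{L/2}\ge2^n$ and $|A|/M\ge2^{-\varepsilon L}\ge2^{-6\varepsilon n}$. So we may take $K=384h_0^2$.
\end{proof}

\subsection{Bounds on $f(a,b)$}
\begin{theorem}\label{cost}
There is an absolute constant $C_0$ such that $\kappa(Q)\le C_0\lg Q$ for all positive integers $Q$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{dense} with $\varepsilon=10^{-5}$. For large $n$, take the resulting $M$ and $A$, and put
\[
R=\lceil2^{6\varepsilon n}\rceil,\qquad m=\lceil7\varepsilon n\rceil,\qquad B=\max\{2Kn,\kappa(2^m)\}.
\]
Corollary~\ref{square} gives $B=O(n^2)$. So there is an $n_0$ such that for $n\ge n_0$ we have $4BR\le2^m$ and $1\le m\le n/6000$. In particular $\kappa(4BR)\le B$, and Lemma~\ref{saturate} gives
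\[
\kappa(2^n)\le\kappa(M)\le6000\max\{2Kn,\kappa(2^m)\}\qquad(n\ge n_0).
\]
Choose $C_1\ge12000K$ so that $\kappa(2^n)\le C_1n$ for $1\le n<n_0$. By induction on $n$, the displayed inequality extends this bound to all $n\ge1$. For $Q\ge2$ we get $\kappa(Q)\le C_1\lceil\lg Q\rceil\le2C_1\lg Q$, while $\kappa(1)=0$.
\end{proof}

\begin{theorem}\label{upper}
There is an absolute constant $C$ such that, for all positive integers $a\le b$, some simple $(a,b)$-division makes at most
\[
\left\lceil\lg\left(\frac{a+b}{a}+C\lg a\right)\right\rceil
\]
cuts.
\end{theorem}
\begin{proof}
Put $r=b/a$ and $E=C_0\lg a$. Alice's share is $1/(1+r)$, and $c(1+r)\le E$ by Theorem~\ref{cost}.

\medskip\noindent{\bf Case 1: $1+r\ge E$.}
By Lemma~\ref{kraft}(ii), $\lceil\lg(1+r+E)\rceil$ cuts suffice.

\medskip\noindent{\bf Case 2: $1+r<E$.}
Here $E>2$ and $a\ge2$. We spend one cut to reach either a share with small denominator or a share small enough for Lemma~\ref{kraft}(ii). Put $m=\lceil4E/r\rceil$ and $j=\lceil mr\rceil+1$. Then
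\[
m\ge4,\qquad 1\le j-mr\le2,\qquad 4E\le j\le4E+r+2\le6E.
\]
Let $s=j/m$ and $t=j/(j-mr)$. These satisfy $1\le s\le t\le j$ and $1+s-s/t=1+r$. Lemma~\ref{rules}(iv) gives $w(s)\le2j$. The number $t=ja/(ja-mb)$ has denominator at most $2a\le a^2$, so Theorem~\ref{cost} gives
\[
c(t)\le2E\le j/2\le t.
\]
Hence $w(t)\le4j$ by Lemma~\ref{kraft}(ii). By Lemma~\ref{rules}(ii), $w(1+r)\le8j\le48E$.

\medskip
In both cases the stated bound holds with $C=48C_0$.
\end{proof}

The second bound in the next theorem is Lohr's \cite{Lohr}, who derived it for sequences of his two moves. Brandl and Mackenzie \cite{BM} proved a bound of the same form for general query protocols by an adversary argument. We run Lohr's recursion $D\mapsto2D^2$ on fractional allocations, which covers every protocol in our model.

\begin{theorem}\label{lower}
For coprime positive integers $a\le b$ with $N=a+b$,
\[
2^{f(a,b)}\ge\max\{N/a,\ 1+\lg N\}.
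\]
\end{theorem}
\begin{proof}
The first bound is Lemma~\ref{halving}. For the second, fix a protocol achieving $x=a/N$. Let $D_n=2^{2^n-1}$, so that $D_0=1$ and $D_n=2D_{n-1}^2$. A \emph{fractional allocation of denominator $d$} assigns to each current piece $P$ a number $\phi(P)\in\{0,1/d,\dots,1\}$. Call it \emph{fair} if
\[
\sum_P\phi(P)\alpha(P)\ge x\ge\sum_P\phi(P)\beta(P).
\]
We claim that if, after some admissible answers, the protocol must stop within $n$ more cuts, then the current pieces have a fair fractional allocation of denominator at most $D_n$.

\medskip\noindent{\bf Base case}: If the protocol stops now, its output is such an allocation, with denominator $1$.

\medskip\noindent{\bf Inductive step}: Suppose it next cuts $P$ into $P'$ and $P''$. Exchanging the players replaces $x$ by $1-x$ and $\phi$ by $1-\phi$, so we may assume that Bob is not the cutter. Fix the location of the cut and Alice's values of the two parts. Every value $y=\beta(P')$ in $(0,\beta(P))$ is then admissible.

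Let $Y_+$ be the set of $y\in[0,\beta(P)]$ for which the new pieces have a fair fractional allocation of denominator at most $D_{n-1}$ with $\phi(P')\ge\phi(P'')$. Define $Y_-$ in the same way with $\phi(P')\le\phi(P'')$. There are finitely many allocations to consider, so both sets are closed. By induction their union contains the open interval, and hence the closed one. At $y=0$, raising $\phi(P')$ to $1$ preserves fairness, so $0\in Y_+$. Similarly $\beta(P)\in Y_-$. By connectedness, some $y$ lies in both sets.

For this $y$, let $\phi$ and $\psi$ be the corresponding allocations, with denominators $d,e\le D_{n-1}$. The numbers $U=d(\phi(P')-\phi(P''))$ and $V=e(\psi(P'')-\psi(P'))$ are integers with $0\le U\le d$ and $0\le V\le e$. If $U=0$ put $\chi=\phi$, and otherwise put
\[
\chi=\frac{Vd\,\phi+Ue\,\psi}{Vd+Ue}.
\]
Then $\chi$ is fair, being a convex combination of fair allocations, and has denominator at most $2de\le D_n$. Also $\chi(P')=\chi(P'')$, so $\chi$ gives a fair fractional allocation of the pieces before the cut. This proves the claim.

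\medskip
At the start the only piece is the whole cake, and fairness forces $\phi=x$. Hence $N\le D_{f(a,b)}$, which is the second bound.
\end{proof}

\begin{corollary}
Uniformly over coprime positive integers $a\le b$, with $N=a+b$,
\[
f(a,b)=\max\{\lg(N/a),\ \lg\lg N\}+O(1).
\]
In particular, $f(a,b)=\lg\lg N+O(1)$ whenever $a\ge N/\lg N$.
\end{corollary}
\begin{proof}
Let $T=\max\{N/a,\lg N\}$. Theorems~\ref{upper} and~\ref{lower} give $\lg T\le f(a,b)\le\lg T+\lg(1+C)+1$.
\end{proof}

For many lopsided ratios the bounds of Theorems~\ref{upper} and~\ref{lower} coincide.

\begin{corollary}
Let $a\le b$ be coprime positive integers, and let $C$ be the constant of Theorem~\ref{upper}. If $n$ is an integer with
\[
2^{n-1}<\frac{a+b}{a}\le2^n-C\lg a,
\]
then $f(a,b)=n$.
\end{corollary}

\end{document}
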